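\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\reals{\mathbb{R}}
\def\bnsel{\mathsf{BN\mbox{-}Sel}}
\def\optsel{\mathsf{Opt\mbox{-}Sel}}
\def\loss{\mathrm{L}}
\def\Sum{\mathsf{Sum}}
\def\Share{\mathsf{Share}}
\def\poly{\mathrm{poly}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Sparse Functions That Evolve Only\\ Through Dense Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman (2008) showed that correlational statistical query algorithms can be
turned into mechanisms in Valiant's model of evolution, at the price of passing
through arbitrary polynomial-size circuits. Angelino and Kanade (2014) pointed
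out that biological circuits read few inputs. They evolved sparse linear
functions through representations that are themselves sparse, and asked when the
same can be done for other classes.

We prove, with no complexity assumption, that sparse representations reduce the
power of evolution even when the target is sparse. For every $k$ we give an
explicit class of depth-two threshold circuits, each with $2k+1$ gates and
reading $k$ of $n$ real inputs. It evolves under every distribution in
$O(k+1/\epsilon)$ generations, with logarithmic sample size and a fixed
polynomial number of mutations. Yet any mechanism whose representations read at
most $n^{0.99}$ inputs needs $n^{\Omega(k)}$ mutations, for fixed $k$, to do
better than guessing. For boolean inputs, and for smooth distributions, we give
evolvable targets on $\log^6 n$ variables that require representations on more
than $n/\log^6 n$ variables. In the other direction, every class of functions of
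a constant number of \emph{bits} that is evolvable in Valiant's original model
evolves, under the squared hinge loss, through polynomials of constant size in a
number of generations independent of $n$.
\end{abstract}

\section{Introduction}

A structure produced by Darwinian evolution must be reachable through a line of
viable ancestors. Valiant's model of evolvability~\cite{Val09} makes this
requirement quantitative. An organism computes a function of its environment, it
has polynomially many mutated offspring, and one of them is selected according
to its average agreement with an \emph{ideal function}. A class of ideal
functions is evolvable if this process comes close to any member of the class in
polynomially many generations.

When the organisms may be arbitrary polynomial-size circuits, the power of the
model is well understood. Feldman showed that with boolean loss it equals that
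of correlational statistical queries~\cite{Fel08}, and that with squared loss it
equals that of all statistical queries~\cite{Fel09}. P.~Valiant gave a related
simulation for real-valued targets~\cite{PVal12}. In these simulations the
ancestors compute the queries of a learning algorithm, and so they may be far
more complex than the target.

Angelino and Kanade~\cite{AK14} proposed to treat the complexity of the
ancestors as a resource. They showed that under smooth distributions, $k$-sparse
linear functions evolve through linear functions whose sparsity does not depend
on the number $n$ of attributes. Their general question was which classes of
functions of few variables can evolve through such simple representations. The
most convenient answer would be that every evolvable class of this kind can. We
show that this answer is false, and that a version of it holds once the target
reads sufficiently few bits.

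\subsection{Representation and Scaffolding}

The motivation in~\cite{AK14} comes from transcription networks. A gene has few
regulators and regulatory cascades are short, so the natural model is a circuit
of constant depth and fan-in. We impose only one consequence of this model. The
\emph{width} of a representation is the number of variables on which its
function depends. A circuit of depth $d$ and fan-in $b$ has width at most $b^d$.

It is an old idea that a simple structure might be reachable only by way of a
larger one that later disappears. Cairns-Smith's example is an arch, which is
built on a scaffold~\cite{CS85}. In Valiant's model, a class needs scaffolding
if its members have small width, it is evolvable, and no mechanism of small
width evolves it. To our knowledge, it was not known unconditionally whether a
class that is evolvable under all distributions can need scaffolding.

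The requirement of all distributions is what makes the question difficult. For a
specially chosen family of distributions one could write the name of the target
into parities of the irrelevant variables. A distribution-independent mechanism
gets no such help. The irrelevant variables are controlled by an adversary, and
we must show that reading nearly all of them is nevertheless essential.

\subsection{Our Contributions}

Our first result concerns circuits of constant size on real inputs. Each target
tests whether the sum of $k$ variables has a prescribed fractional part. The
class evolves under every distribution, from every starting point, in
$O(k+1/\epsilon)$ generations with sample size
$O(\epsilon^{-2}\log(n/\epsilon))$. The number of offspring is a polynomial that
does not depend on $k$, and the representation finally reached has width at most
$k$. On the other hand, a mechanism of width $K\le n/(40k)$ with $g$ generations
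and $m$ offspring per generation must have
\[ g\,m^5 \;\ge\; \frac1{76}\Big(\frac{n}{40kK}\Big)^{k/5} \]
merely to reach a function that is not independent of the target
(Theorem~\ref{thm:sum}). Exhaustive search has width $k$ and uses at most $n^k$
offspring. So for fixed $k$, no mechanism of width $n^{0.99}$ improves on it by
more than a constant factor in the exponent. The lower bound holds for every
loss function and both standard selection rules. It allows unlimited
computation, genome length and sample size.

These real inputs have polynomially many bits of precision. Our second result
removes the need for precision. Over $\{0,1\}^n$, and over the smooth
distributions of~\cite{AK14}, there is an attribute-efficiently evolvable class
of functions of at most $\log^6 n$ variables that is not evolvable with width
$n/\log^6 n$. A superpolynomial gap between the width of the target and that of
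the mechanism appears already at $k=(\log n)^{1+o(1)}$
(Theorem~\ref{thm:share}).

Our third result shows that this value of $k$ is nearly the least possible for a
separation of this strength. Suppose that a class of functions of $k$ bits is
evolvable, even weakly, in Valiant's original model. If $k=O(\log n)$, then
width $k$ suffices for an inverse polynomial advantage. If $k$ is constant, then
under the squared hinge loss the class evolves to any accuracy through sparse
polynomials, by mutations that replace one term at a time. The width and the
number of generations are independent of $n$, and the sample size is logarithmic
in $n$, whatever the original mechanism used (Theorem~\ref{thm:positive}). Thus
sparse linear functions, taken over monomials, serve as representations for all
such classes.

\subsubsection*{Related Work}

The closest work is~\cite{AK14}, which proves upper bounds only. The known
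unconditional obstacles to evolvability, such as those for
parities~\cite{Val09}, conjunctions~\cite{Fel11} and monotone DNF~\cite{FG26},
are statistical query lower bounds. They apply to all representations alike and
cannot separate one kind from another. Hardness of proper learning~\cite{PV88}
does depend on the representation, but it is conditional and concerns the final
hypothesis. For our classes a proper final hypothesis is easy to find, and the
obstacle lies in the path to it. Learners that see few attributes of each
example were studied by Ben-David and Dichterman~\cite{BD98}. Our setting
differs in that the offspring, taken together, may see all attributes of a
common sample.

Our dense mechanism approximates the target by the union of a random subclass.
For point functions this idea is familiar from private learning~\cite{BNS13},
and point functions were shown to be evolvable by Feldman~\cite{Fel09}. We need
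to evaluate such a union without enumerating its members. For real inputs we use
lattice reduction~\cite{LLL82}, in the spirit of Lagarias and
Odlyzko~\cite{LO85}. For boolean inputs we combine Shamir's secret
sharing~\cite{Sha79} with the codes of Parvaresh and Vardy~\cite{PV05}, analyzed
as by Guruswami, Umans and Vadhan~\cite{GUV09}; see also~\cite{CS03}.

The lower bound adapts the sandwiching argument of Bazzi~\cite{Baz09} and
Razborov~\cite{Raz09}, with a simplification due to Wigderson. We pass from bits
to general product spaces as Blais, O'Donnell and Wimmer do~\cite{BOW10}. The
positive result starts from the simulation with zero answers of Bshouty and
Feldman~\cite{BF02,Fel08}. Feldman~\cite{Fel11} showed that classes with a large
margin evolve under non-linear losses. What we add is that for functions of few
bits, the features can be made sparse and the margin independent of $n$.

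\subsubsection*{Organization}

Section~\ref{sec:model} recalls the model and defines two properties of a
concept class. Section~\ref{sec:main} shows that together they force
scaffolding, constructs classes that have both, and proves the positive result.
Section~\ref{sec:conclusion} lists some open questions. The proofs of
Lemma~\ref{lem:fool} and of the claims are in Appendix~\ref{app}.

\section{Model and Preliminaries}
\label{sec:model}

We use the formulation of~\cite{AK14}. We write $\log$ for the base-two
logarithm.

\subsection{Valiant's Evolvability Framework}

Let $X\subseteq\reals^n$ be the instance space, $D$ a distribution on $X$, and
$f$ the ideal function. A \emph{representation} $r$ is a string that describes
an efficiently computable function on $X$, also written $r$. A loss function
assigns a cost to the pair $(r(x),f(x))$, and $\loss(r)$ is the expected cost
under $D$. For $\{0,1\}$-valued functions, boolean loss and squared loss both
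give $\loss(r)=\Pr_D[r(x)\ne f(x)]$.

In one generation, a randomized polynomial-time \emph{mutator} maps the parent
$r$ to a multiset of at most $m$ offspring. A fresh sample of $s$ points is
drawn from $D$, and the empirical losses $\hat\loss$ of the parent and the
offspring are computed. One of two rules, with a tolerance $t>0$, then picks the
next parent.
\begin{enumerate}
\item $\bnsel$. An offspring $r'$ is \emph{beneficial} if
$\hat\loss(r')\le\hat\loss(r)-t$, and \emph{neutral} if
$|\hat\loss(r')-\hat\loss(r)|<t$. A uniformly random beneficial offspring is
chosen if there is one, and otherwise a uniformly random neutral one. If there
is neither, the outcome is $\bot$ and evolution stops.
\item $\optsel$. Let $\mathrm{opt}$ be the least empirical loss of an offspring.
The outcome is $\bot$ if $\mathrm{opt}>\hat\loss(r)+t$. Otherwise it is a
uniformly random offspring of empirical loss at most $\mathrm{opt}+t$.
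\end{enumerate}

A class $C$ is \emph{evolvable} under a family of distributions if one mechanism
has the following property. For every $f\in C$, every $D$ in the family, every
$\epsilon\in(0,1)$ and every starting representation, it reaches loss below
$\epsilon$ within $g$ generations with probability at least $1-\epsilon$. Here
$g$, $m$, $s$ and $1/t$ are polynomial in $n$ and $1/\epsilon$. For targets on
$k$ variables, the mechanism is \emph{attribute-efficient} if
$g\le\poly(k,1/\epsilon)$ and $s\le\poly(k,1/\epsilon,\log n)$.

\begin{remark}
In~\cite{AK14} all offspring are scored on the same sample. One may instead
score each representation on its own sample. Our mechanisms and our lower bound
work under both conventions.
\end{remark}

\begin{definition}
A mechanism has \emph{width} $K\ge1$ if each of its representations computes a
function of at most $K$ variables. A representation $r$ is \emph{informative} if
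$r(x)$ and $f(x)$ are not independent for $x\sim D$.
\end{definition}

Width does not restrict the length of the string $r$, which may record the whole
history of the lineage. If $f$ takes the values $0$ and $1$ equally often, an
uninformative representation has squared loss at least $1/4$, and boolean loss
$1/2$ if it is boolean.

\subsection{Decodable and Hidden Classes}
\label{sec:classes}

Let $C=\{f_\sigma\}$ be a class of $\{0,1\}$-valued functions, indexed by a set
of \emph{names} $\sigma\in\{0,1\}^\lambda$.

\begin{definition}
$C$ is \emph{$\Lambda$-decodable} if for every $x\in X$ at most $\Lambda$ names
satisfy $f_\sigma(x)=1$, and these names can be listed from $x$ in time
$\poly(n)$.
\end{definition}

For the second property, partition the variables into \emph{blocks}.

\begin{definition}
$C$ is \emph{$(p,\ell)$-hidden}, for an integer $\ell\ge1$, if there are a
distribution $U$ on $X$ with independent blocks, a distribution on names, and
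for each name $\sigma$ a set $S_\sigma$ of blocks and distributions
$D^0_\sigma,D^1_\sigma$, such that:
\begin{enumerate}
\item[(H1)] $f_\sigma(x)=y$ almost surely under $D_\sigma^y$.
\item[(H2)] $D^y_\sigma$ and $U$ have the same marginal on every set of blocks
that contains at most $5(\ell-1)$ members of $S_\sigma$.
\item[(H3)] Any $\ell$ distinct blocks all belong to $S_\sigma$ with probability
at most $p^\ell$ over $\sigma$.
\end{enumerate}
We write $D_\sigma=(D_\sigma^0+D_\sigma^1)/2$.
\end{definition}

Decodability says that one positive example narrows the target down to a short
list. Hiddenness says that a small part of an example almost never reveals
anything. The next lemma extends the latter statement to conjunctions of many
local tests. It is proved in Appendix~\ref{app:fool}.

\begin{lemma}\label{lem:fool}
Let $P_0$ be a product distribution on finitely many coordinates with arbitrary
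ranges. For a random $\sigma$, let $S_\sigma$ be a set of coordinates that
satisfies (H3). Let $P_\sigma$ have the same marginal as $P_0$ on every set of
coordinates that contains at most $5(\ell-1)$ members of $S_\sigma$. If $Z$ is a
fixed intersection of at most $M$ events, each determined by at most $W\ge1$
coordinates, then
\[ \E_\sigma\,|P_\sigma(Z)-P_0(Z)|\le 3M^3(20Wp)^\ell . \]
\end{lemma}

\section{Evolving Sparse Functions}
\label{sec:main}

\subsection{Evolving Decodable Classes Using Dense Representations}
\label{sec:upper}

Let $C$ be $\Lambda$-decodable, with $\lambda,\Lambda\le\poly(n)$. Set
\[ \eta=\frac{\epsilon}{25},\quad
g_1=\Big\lceil\frac1{2\eta}\Big\rceil,\quad
g_2=\Big\lceil\frac{\lambda}{\lceil\log n\rceil}\Big\rceil,\quad
T=g_1+g_2,\quad \delta=\frac{\epsilon}{10T},\quad
\kappa=\frac{\eta^2\delta^2}{12\Lambda}. \]
Let $R=2^h$ be the least power of two with $R\ge3\Lambda^2/(\kappa\delta)^2$.

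A representation consists of an affine map $H:\F_2^\lambda\to\F_2^h$, a string
$u$ of length at most $\lambda$, and a clock in $\{0,\dots,T-1\}$. Let $V$ be
the set of names $\sigma$ that begin with $u$ and have $H(\sigma)=0$. The
representation computes
\[ x\mapsto\bigvee_{\sigma\in V}f_\sigma(x). \]
The set $V$ may be very large. The function is still computable in polynomial
time: decode $x$, and test each name on the list for membership in $V$.

The clock of every offspring is that of its parent plus one, modulo $T$. The
mutator acts as follows.
\begin{enumerate}
\item \emph{Jumping}: If the clock is less than $g_1$, output
$\lceil2R/\delta\rceil$ offspring, each with empty $u$ and an independent
uniformly random $H$.
\item \emph{Refining}: Otherwise keep $H$. Output $\lceil1/\delta\rceil$ copies
of every extension of $u$ by $\min\{\lceil\log n\rceil,\lambda-|u|\}$ bits. Also
output one \emph{spare} offspring with $u$ unchanged.
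\end{enumerate}

Jumping erects the scaffold, a random union that happens to approximate the
target. Refining takes it down. For this to work, the union should owe its
performance to a single member. The \emph{mass} of a name $\sigma$ is
$\Pr_D[f_\sigma(x)=1]$. A name is \emph{heavy} if its mass is at least $\kappa$,
and \emph{light} otherwise. A representation is \emph{clean} if $V$ contains at
most one heavy name and its light names have total mass at most $\eta$.

\begin{claim}\label{claim:jump}
For any $f\in C$ and any $D$, with probability at least $1-3\delta$, all
offspring of a jumping step are clean and one of them has loss at most $\eta$.
\end{claim}

\begin{lemma}\label{lem:upper}
The class $C$ is evolvable under all distributions, with boolean or squared loss
and either selection rule, in $O(\lambda/\log n+1/\epsilon)$ generations with
sample size $O(\epsilon^{-2}\log(n/\epsilon))$. Moreover, the mechanism reaches
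a representation of loss below $\epsilon$ that computes a member of $C$ or the
zero function.
\end{lemma}

\begin{proof}
Let $t=4\eta$. There are $\poly(n,1/\epsilon)$ offspring. By Hoeffding's
inequality, the stated sample size makes all empirical losses in a generation
accurate to within $\eta$, except with probability $\delta$. Assume that this
event and the event of Claim~\ref{claim:jump} hold throughout the first $2T$
generations.

A jumping step has an offspring of empirical loss at most $2\eta<t$. In a
refining step the spare offspring is neutral. So the outcome is never $\bot$.
Within $T$ generations the clock reads $0$, and we follow the next $T$
generations.

Consider a jumping step from $r$ to $r'$. Under $\optsel$ we have
$\loss(r')\le2\eta+t+\eta=7\eta$. Under $\bnsel$, if $\loss(r)\ge7\eta$ then the
offspring of loss at most $\eta$ is beneficial, and so
$\loss(r')\le\loss(r)-t+2\eta$. Otherwise $\loss(r')\le7\eta+t+2\eta$. In all
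cases $\loss(r')\le\max\{\loss(r)-2\eta,13\eta\}$. After $g_1$ steps we have a
clean representation of loss at most $13\eta$.

Refining preserves cleanliness. In a refining step, some extension keeps the
heavy name of the parent, if there is one. Its loss is within $\eta$ of the
parent's. So its empirical loss is within $3\eta<t$ of those of the parent and
the spare offspring. Under either rule, whenever the spare offspring is eligible
for selection, so are all copies of some extension. Hence the spare offspring is
selected with probability at most $\delta$. If it is never selected, then after
$g_2$ steps $|u|=\lambda$ and $V$ contains at most one name.

While refining has removed only light names, the loss is at most $14\eta$. No
refining step raises the loss by more than $t+2\eta=6\eta$, as one sees by
comparing the selected offspring with the parent under $\bnsel$ and with the
spare offspring under $\optsel$. So if the heavy name is ever removed, the loss
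just afterwards is at most $20\eta$. Only light names then remain, and the loss
stays at most $21\eta<\epsilon$. The total probability of failure is at most
$2T\cdot5\delta=\epsilon$.
\end{proof}

\subsection{A Lower Bound for Hidden Classes}
\label{sec:lower}

We compare evolution with a \emph{null experiment}, in which each example
consists of $x\sim U$ and an independent uniform label. A single sparse
representation is unlikely to tell the two apart. Selection, however, looks at
all offspring at once, and on a shared sample their empirical losses can jointly
depend on the target. We use the fact that selection reveals only the winner of
a set of pairwise comparisons.

\begin{lemma}\label{lem:lower}
Let $C$ be $(p,\ell)$-hidden. Consider a mechanism of width $K$ with at most $m$
offspring per generation, either selection rule, and arbitrary loss function,
sample sizes, tolerances and running time. Run it from any fixed representation
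for $g\ge1$ generations, with target $f_\sigma$ and distribution $D_\sigma$ for
a random $\sigma$. The probability that the lineage contains an informative
representation is at most
\[ 38\,g\,m^5(40Kp)^\ell . \]
\end{lemma}

\begin{proof}
Fix a parent $r$. Let $d_\sigma(r)$ be the total variation distance between the
laws of the next parent in the real experiment and in the null experiment. We
first show that
\begin{equation}\label{eq:step}
\E_\sigma\, d_\sigma(r)\le36\,m^5(40Kp)^\ell .
\end{equation}

Implement the random choice in the selection rule by ordering the offspring at
random and taking the first eligible one. The offspring, their order and the
labels $y^1,y^2,\dots$ of all examples used in the generation have the same
joint law in both experiments, and this law does not depend on $\sigma$. By
convexity we may fix them. By (H1), the instances then have law
$P_\sigma=\bigotimes_iD_\sigma^{y^i}$ in the real experiment, and
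$P_0=\bigotimes_iU$ in the null experiment. Regard the values of one block in
all the examples as a single coordinate. By (H2), these laws satisfy the
hypothesis of Lemma~\ref{lem:fool}.

Call an event a \emph{comparison} if it is determined by the empirical losses of
two representations. A comparison is determined by at most $2K$ coordinates.
Under $\bnsel$, go through the offspring testing whether each is beneficial, and
then again testing whether each is neutral. The outcome is determined by which
test succeeds first, if any. Under $\optsel$, the outcome is determined by the
first offspring $i$ of least empirical loss, by whether $i$ is worse than the
parent by more than $t$, and, if it is not, by the first offspring within $t$ of
$i$.

In both cases the sample space is partitioned into at most $3m^2$ cells on which
the outcome is constant. Each cell is an intersection of at most $2m$
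comparisons. By Lemma~\ref{lem:fool}, the expected total variation distance is
at most $\frac12\cdot3m^2\cdot3(2m)^3(40Kp)^\ell$. This proves~\eqref{eq:step}.

For each $\sigma$, couple the real and null lineages optimally in each
generation for as long as they agree. The null lineage $r_0,r_1,\dots$ is
independent of $\sigma$. So the two lineages differ with probability at most
$\sum_{i<g}\E\,d_\sigma(r_i)\le36gm^5(40Kp)^\ell$.

By the same independence and (H3), the probability that one of $r_0,\dots,r_g$
reads $\ell$ or more blocks of $S_\sigma$ is at most $(g+1)(Kp)^\ell$. By (H2),
a representation that reads fewer has the same law under $D^0_\sigma$ and
$D^1_\sigma$, and so it is uninformative. Adding the two bounds proves the
lemma.
\end{proof}

\begin{remark}
Under $\bnsel$, a dense representation must occur among the ancestors
themselves. Given a mechanism of unrestricted width, delete all offspring of
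width above $K$. With a common sample and ordering, the two lineages agree until
the original one selects a deleted offspring. So the bound of
Lemma~\ref{lem:lower} applies, for every mechanism, to the probability of
reaching an informative representation through a lineage of width at most $K$.
\end{remark}

\subsection{Circuits of Constant Size}
\label{sec:sum}

Let $2\le k\le n$ and $\lambda=k\lceil\log n\rceil$. Name each $k$-element set
$S\subseteq[n]$ by the sorted list of its elements in binary, and read this name
as an integer $\sigma\in[0,2^\lambda)$. Set
\[ d=7n,\qquad B=2^{4d\lambda},\qquad N=B^{d+2},\qquad
\theta_S=\frac1N\Big\lfloor\frac{N}{B-\sigma}\Big\rfloor . \]
The instance space is $X=\{0,1/N,\dots,1-1/N\}^n$, so each input has
$O(n^2k\log n)$ bits. The class $\Sum_k$ consists of the functions
\[ f_\sigma(x)=1\iff \sum_{i\in S}x_i-\theta_S\text{ is an integer}. \]

Each of these is a depth-two threshold circuit with $2k+1$ gates and weights
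$\pm1$. The first layer tests $\sum_{i\in S}x_i\ge\theta_S+j$ and
$\sum_{i\in S}x_i\le\theta_S+j$ for $0\le j<k$. The top gate tests whether more
than $k$ of these hold.

The offsets $\theta_S$ are chosen so that the names of all equations satisfied
by $x$ are roots of one polynomial of degree less than $d$, which can be
computed from $x$.

\begin{claim}\label{claim:sum}
$\Sum_k$ is $7n$-decodable, in time bounded by a polynomial in $n$ that does not
depend on $k$.
\end{claim}

\begin{theorem}\label{thm:sum}
For $2\le k\le n$, the following hold.
\begin{enumerate}
\item $\Sum_k$ is evolvable under all distributions, with boolean or squared
loss and either selection rule, in $O(k+1/\epsilon)$ generations with sample
size $O(\epsilon^{-2}\log(n/\epsilon))$. The number of offspring and the running
time are bounded by a polynomial in $n$ and $1/\epsilon$ that does not depend on
$k$. The representation reached has width at most $k$.
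\item Let $K\le n/(40k)$. Suppose that a mechanism of width $K$, with any loss
function and at most $m$ offspring per generation, reaches an informative
representation within $g$ generations with probability at least $1/2$, for every
target in $\Sum_k$ and every distribution under which it is balanced. Then
\[ g\,m^5\ge\frac1{76}\Big(\frac n{40kK}\Big)^{k/5}. \]
\end{enumerate}
In particular, if $k\to\infty$ and $k=n^{o(1)}$, then $\Sum_k$ is
attribute-efficiently evolvable, but it is not evolvable with width
$n^{1-\gamma}$ for any constant $\gamma>0$.
\end{theorem}

\begin{proof}
The first part follows from Claim~\ref{claim:sum} and Lemma~\ref{lem:upper}.

For the second, we check that $\Sum_k$ is $(k/n,\ell)$-hidden with
$\ell=\lceil k/5\rceil$. The blocks are single variables, $U$ is uniform on $X$,
and $S_\sigma=S$ is a uniformly random $k$-element set. This gives (H3). Let
$D^y_\sigma$ be $U$ conditioned on
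\[ \sum_{i\in S}x_i\equiv\theta_S+\frac{1-y}2\pmod 1 . \]
This gives (H1). Any set of variables that omits a member of $S$ is uniformly
distributed under $D^y_\sigma$. Since $5(\ell-1)\le k-1$, (H2) holds. Now
Lemma~\ref{lem:lower} gives $1/2\le38gm^5(40kK/n)^{k/5}$.
\end{proof}

\subsection{Boolean Inputs and Smooth Distributions}
\label{sec:share}

In the next class, the target accepts when its relevant variables hold a secret
sharing of its own name. Let $\ell$ and $v$ be positive integers with
$4\ell v^2<2^v$, which forces $v\ge9$. Set
\[ c=\ell v,\qquad w=2v,\qquad J=2cw=4\ell v^2,\qquad
q=2^{\lceil\log J\rceil},\qquad k=Jw\log q, \]
and assume $n\ge k2^v$. Fix distinct $\alpha_1,\dots,\alpha_J\in\F_q$, distinct
$\beta_1,\dots,\beta_J\in\F_{2^v}$, and an irreducible polynomial
$E\in\F_q[Y]$ of degree $c$. Let $\F=\F_q[Y]/(E)$.

A \emph{sharing} of $z\in\F$ is a tuple of polynomials
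$P_0,\dots,P_{w-1}\in\F_q[Y]$ of degree less than $2c$ with
\[ P_j\equiv z^{2^j}\pmod E\qquad(0\le j<w). \]
Its $i$th \emph{share}, for $i\in[J]$, is
$(P_0(\alpha_i),\dots,P_{w-1}(\alpha_i))\in\F_q^w$.

Let $X=\{0,1\}^n$. Divide the first $k2^v$ variables into blocks indexed by
$[J]\times\F_{2^v}$, each holding an element of $\F_q^w$. The remaining
variables are unused. We read a name $\sigma\in\{0,1\}^c$ in two ways. It is the
coefficient vector of an element of $\F$, also written $\sigma$. It also lists
the $\ell$ coefficients of a polynomial $\pi_\sigma$ over $\F_{2^v}$ of degree
less than $\ell$. Put
\[ S_\sigma=\{(i,\pi_\sigma(\beta_i)) : i\in[J]\}. \]
Let $f_\sigma(x)=1$ if there is a sharing of $\sigma$ whose $i$th share is held
in block $(i,\pi_\sigma(\beta_i))$ for every $i$. This is a system of affine
equations over $\F_2$ in $k$ variables. Call the class $\Share_{\ell,v}$.

\begin{claim}\label{claim:share}
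$\Share_{\ell,v}$ is $n^2$-decodable.
\end{claim}

We also view the class over $\reals^n$, where each bit is read from the sign of
an input. Recall from~\cite{AK14} that a distribution is \emph{$\Delta$-smooth
$G$-nice} if it is the convolution of some distribution with the uniform
distribution on $[-\sqrt3\Delta,\sqrt3\Delta]^n$, has mean zero, has
$\E[x_i^2]\le1$ for all $i$, and is supported in the Euclidean ball of radius
$G$.

\begin{theorem}\label{thm:share}
The class $\Share_{\ell,v}$ is evolvable under all distributions, with the
guarantees of Theorem~\ref{thm:sum}(1). A mechanism of width $K$ that reaches an
informative representation, in the sense of Theorem~\ref{thm:sum}(2), must have
\[ g\,m^5\ge\frac1{76}\Big(\frac{2^v}{40K}\Big)^{\ell}. \]
Over $\reals^n$ this holds even if only $\frac14$-smooth $\sqrt n$-nice
distributions are allowed. In particular, for large $n$ there are
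attribute-efficiently evolvable classes of functions of $k$ variables with:
\begin{enumerate}
\item $k\le\log^6n$, that are not evolvable with width $n/\log^6n$;
\item $k=O(\log n\,(\log\log n)^7)$, that are not evolvable with width
$k^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound follows from Claim~\ref{claim:share} and Lemma~\ref{lem:upper},
with $\lambda=c\le k$.

We check that the class is $(2^{-v},\ell)$-hidden. Let $U$ and $\sigma$ be
uniform. Any $\ell$ of the values $\pi_\sigma(\beta_i)$ are independent and
uniform, and $S_\sigma$ has one block for each $i$. This gives (H3). Under
$D^1_\sigma$ the blocks of $S_\sigma$ hold the shares of a uniformly random
sharing of $\sigma$. Under $D^0_\sigma$ they hold those of a uniformly random
sharing of $\sigma+1\in\F$. All other variables are uniform and independent.

Since $J\ge2c$, the shares determine $P_0$, and hence the shared element. This
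gives (H1). In a random sharing, $P_j$ is a fixed polynomial plus $E\cdot Q_j$,
where the $Q_j$ are independent uniform polynomials of degree less than $c$. The
polynomial $E$ has no root in $\F_q$, so any $c$ shares are independent and
uniform. Since $c\ge5\ell$, (H2) holds. Lemma~\ref{lem:lower} now gives the
bound.

Over $\reals^n$, replace each bit $b$ by $b-1/2$ plus independent uniform noise
from $[-\sqrt3/4,\sqrt3/4]$. The noise does not change the sign, so (H1)--(H3)
still hold. Under $D_\sigma$ each bit is uniform, so each real input has mean
zero. Each also has absolute value less than $1$. Hence $D_\sigma$ becomes
$\frac14$-smooth and $\sqrt n$-nice.

For item 1, take $\ell=\lceil\log^2n\rceil$ and the largest $v$ with $k2^v\le n$.
Then $k=O(\log^5n\log\log n)$ and $2^v=\Omega(n/k)$. For large $n$, the width
$K=n/\log^6n$ is at most $2^v/80$, and so $gm^5\ge2^{\log^2n}/76$. For item 2,
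take $\ell=\lceil\log n\rceil$ and $v=\lceil(\log\log n)^2\rceil$. Any
$K=k^{O(1)}$ is eventually at most $2^{v/2}$, and so $gm^5\ge n^{\omega(1)}$.
\end{proof}

\subsection{Evolving Functions of Few Bits Using Sparse Polynomials}
\label{sec:positive}

In this section $X=\{-1,1\}^n$ and targets take values $\pm1$. A correlational
statistical query with tolerance $\tau$ specifies a circuit $\phi:X\to[-1,1]$
and receives $\E_D[f\phi]$ to within $\tau$. For $M\ge n$, call a class
\emph{$M$-weakly learnable} if a randomized algorithm, running in time $M$ with
queries of tolerance $1/M$, outputs with probability at least $2/3$ a circuit
$\phi:X\to[-1,1]$ with $\E_D[f\phi]\ge1/M$, for every target and every
distribution.

Every class that is distribution-independently evolvable in Valiant's original
model, with boolean loss, is $\poly(n)$-weakly learnable~\cite{Fel08}. So is the
class of Theorem~\ref{thm:share}, by Claim~\ref{claim:jump}. The condition also
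holds for some classes that are not evolvable in that model, such as
conjunctions~\cite{Fel11}.

Let $C$ be an $M$-weakly learnable class of functions of at most $k$ variables.
Set
\[ \gamma=\frac1{M2^k},\qquad W=\min\{M2^k,\ (2^k+1)!\}. \]
A \emph{term} is a function $\pm\chi_A$, where $\chi_A(x)=\prod_{i\in A}x_i$ and
$|A|\le k$. We use the Goldreich--Levin algorithm~\cite{GL89,OD14}. Given
$\phi:X\to[-1,1]$, it makes $\poly(n,1/\gamma)$ evaluations and steps and lists
at most $4/\gamma^2$ sets. With probability at least $1/2$, the list contains
every $A$ whose Fourier coefficient satisfies $|\hat\phi(A)|\ge\gamma$.

A \emph{random term} is drawn as follows. Run the learner for at most $M$ steps,
answering every query with $0$. Choose uniformly one of the at most $M$ circuits
that it queries or outputs. Apply the Goldreich--Levin algorithm to this
circuit, choose a set $A$ uniformly from the list, and attach a random sign to
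$\chi_A$. Use $A=\emptyset$ if there is nothing to choose from or if $|A|>k$.
This takes time $\poly(M,2^k)$ and does not involve $f$ or $D$. Call a term
\emph{frequent} if it is drawn with probability at least $\gamma^3/32$.

\begin{claim}\label{claim:terms}
Let $f\in C$. For every $D$, some frequent term $\chi$ has
$\E_D[f\chi]\ge\gamma$. Moreover, there is a distribution $\pi$ on frequent
terms such that $P=W\,\E_{\chi\sim\pi}[\chi]$ satisfies $f(x)P(x)\ge1$ for all
$x$.
\end{claim}

We use the squared hinge loss $\loss(r)=\E_D[\max\{0,1-f(x)r(x)\}^2]$. It is an
upper bound on the probability that the sign of $r$ differs from $f$. Let
$J=\lceil8W^2/\epsilon\rceil$. The representations are the polynomials
\[ r=\frac WJ\sum_{j=1}^J\chi_j, \]
where the $\chi_j$ are terms. There is one kind of mutation. \emph{Swapping}
replaces $\chi_j$, for a uniformly random $j$, by a random term.

\begin{claim}\label{claim:swap}
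If $\loss(r)\ge\epsilon$, then with probability at least $\gamma^3/(32J)$ a
mutation decreases the loss by at least $\epsilon/(2J)$.
\end{claim}

\begin{theorem}\label{thm:positive}
Let $C$ be an $M$-weakly learnable class of functions of at most $k$ bits. The
following hold under all distributions and from every start, with
$\poly(M,2^k,1/\epsilon)$ offspring, samples and running time.
\begin{enumerate}
\item With boolean loss and $\optsel$, a mechanism of width $k$ reaches error at
most $1/2-\gamma/4$ in one generation, with probability at least $1-\epsilon$.
\item With squared hinge loss and $\bnsel$, swapping evolves $C$ with width
$O(kW^2/\epsilon)$, in $O(W^4/\epsilon^2)$ generations, with sample size
$\poly(W,1/\epsilon)\log M$.
\end{enumerate}
Since $W\le(2^k+1)!$, the width and the number of generations in item 2 are
bounded in terms of $k$ and $\epsilon$ alone.
\end{theorem}

\begin{proof}
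For item 1, the representations are single terms. The offspring are a copy of
the parent and $O(\gamma^{-3}\log(2/\epsilon))$ random terms. By
Claim~\ref{claim:terms}, except with probability $\epsilon/2$ one of them has
error at most $1/2-\gamma/2$. Take $t=\gamma/8$, and a sample that makes all
empirical losses accurate to within $\gamma/16$ except with probability
$\epsilon/2$. The copy of the parent rules out $\bot$. The selected term has
error at most $1/2-\gamma/2+t+\gamma/8=1/2-\gamma/4$.

For item 2, the width is at most $kJ$. The rest is the standard argument, as
in~\cite{AK14}. Let $\alpha=\epsilon/(2J)$, $t=3\alpha/5$ and
$g=\lceil20W^2/\alpha\rceil$. Use
$m=\lceil32J\gamma^{-3}\ln(2g/\epsilon)\rceil$ independent mutations per
generation. The loss at any point is at most $(1+W)^2\le4W^2$. So a sample of
size $O(W^4\alpha^{-2}\log(mg/\epsilon))$ makes all empirical losses in $g$
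generations accurate to within $\alpha/5$, except with probability $\epsilon/2$.

By Claim~\ref{claim:swap}, except with probability $\epsilon/2$, each of these
generations whose parent has loss at least $\epsilon$ has an offspring that is
better by $\alpha$. That offspring is beneficial. Hence the selected offspring
is beneficial, and its loss is smaller than the parent's by at least $\alpha/5$.
The initial loss is at most $4W^2$, so the loss falls below $\epsilon$ within
$g$ generations.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that the complexity of representations is a resource in its own
right. A class of small circuits can evolve in few generations, from few
examples and under every distribution, and still be out of reach of every
mechanism that keeps its circuits small. In particular, Feldman's simulations
cannot in general be made to preserve sparsity. For boolean inputs and boolean
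loss, the phenomenon sets in, in its strongest form, between $k=O(\log n)$ and
$k=(\log n)^{1+o(1)}$.

Several questions remain. Our classes were built for the purpose, and it would
be interesting to know whether a standard class, such as sparse halfspaces,
needs scaffolding. Theorem~\ref{thm:positive}(2) starts from boolean loss and
concludes with a non-linear loss. We do not know whether functions of a constant
number of bits can need scaffolding when the same loss is used on both sides.
Finally, the dimension-free bound on the width in that theorem is doubly
exponential in $k$, and we do not know the correct dependence.

\appendix
\section{Omitted Proofs}
\label{app}

\subsection{Proofs from Section~\ref{sec:classes}}
\label{app:fool}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
Norms and the expectation $\E_0$ are taken under $P_0$. A bounded function $G$
has the Efron--Stein decomposition $G=\sum_AG_A$, where
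\[ G_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\E_0[G\mid x_B]. \]
The conditional expectations are defined at every point, by integrating out the
other coordinates. The component $G_A$ depends only on the coordinates in $A$,
and the components are orthogonal under $P_0$. Put
$I_\ell(G)=\sum_A\binom{|A|}\ell\|G_A\|^2$. We first show that if $G$ is the
indicator of an intersection of events, each determined by at most $W$
coordinates, then
\begin{equation}\label{eq:tail}
I_\ell(G)\le2(20W)^\ell .
\end{equation}

Suppose first that the coordinates are uniform bits, so that $G$ is a CNF with
clauses of size at most $W$. Leave each bit free with probability
$\rho=1/(10W)$, and fix the others at random. H{\aa}stad's switching
lemma~\cite{Has86} (see~\cite[Chapter~4]{OD14}) says that the restricted
function $G'$ has decision tree depth at least $j$ with probability at most
$(5\rho W)^j=2^{-j}$. The expected Fourier weight of $G'$ on a set $B$ is
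$\sum_A\hat G(A)^2\Pr[\text{the free part of $A$ is }B]$. Hence
$\E[I_\ell(G')]=\rho^\ell I_\ell(G)$. A function of depth $j$ has degree at most
$j$, and $\|G'\|\le1$. Therefore
\[ \rho^\ell I_\ell(G)\le\sum_{j\ge\ell}\binom j\ell2^{-j}=2, \]
that is, $I_\ell(G)\le2(10W)^\ell$.

In general, draw $x^0,x^1$ independently from $P_0$. For a bit string $z$, let
$G^*(z)=G(x_1^{z_1},x_2^{z_2},\dots)$. This is a CNF with clauses of size at
most $W$. If $z$ and $z'$ are $\xi$-correlated, then each coordinate of the two
resulting points is a common draw with probability $(1+\xi)/2$, and otherwise
the two values are independent. Computing $\E[G^*(z)G^*(z')]$ in two ways gives
\[ \E_{x^0,x^1}\sum_B\widehat{G^*}(B)^2\,\xi^{|B|}
=\sum_A\|G_A\|^2\Big(\frac{1+\xi}2\Big)^{|A|}. \]
Differentiating $\ell$ times at $\xi=1$ yields
$\E[I_\ell(G^*)]=2^{-\ell}I_\ell(G)$. This proves~\eqref{eq:tail}.

Now identify $Z$ with its indicator and write $Z=\prod_{i=1}^M(1-e_i)$, where
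each $e_i$ is $\{0,1\}$-valued and depends on at most $W$ coordinates. With
$G_i=\prod_{j<i}(1-e_j)$ we have $Z=1-\sum_ie_iG_i$. For a given $\sigma$, let
\[ \tilde G_i=\sum_{A:\,|A\cap S_\sigma|<\ell}(G_i)_A,\qquad
Q=1-\sum_ie_i\tilde G_i,\qquad e=\sum_ie_i . \]
At a point where $e=0$ we have $Z=Q=1$. At any other point $Z=0$ and $e\ge1$. So
at every point,
\begin{equation}\label{eq:sandwich}
(1-e)Q^2\le Z\le Q^2 .
\end{equation}
The difference between the two bounds is
\[ eQ^2\le M(Q-Z)^2\le M^2\sum_i(G_i-\tilde G_i)^2 . \]
By (H3), $\Pr_\sigma[|A\cap S_\sigma|\ge\ell]\le\binom{|A|}\ell p^\ell$. Hence
$\E_\sigma\|G_i-\tilde G_i\|^2\le p^\ell I_\ell(G_i)$, and~\eqref{eq:tail} gives
\[ \E_\sigma\E_0[eQ^2]\le2M^3(20Wp)^\ell . \]

Except with probability $M(Wp)^\ell$ over $\sigma$, every $e_i$ depends on fewer
than $\ell$ coordinates of $S_\sigma$. For such a $\sigma$, expand the two
bounds in~\eqref{eq:sandwich}. Each summand is a product of at most five
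factors, and each factor is some $e_i$ or a component of some $\tilde G_i$. So
each summand depends on at most $5(\ell-1)$ coordinates of $S_\sigma$, and has
the same expectation under $P_\sigma$ as under $P_0$. It follows that
$P_\sigma(Z)$ and $P_0(Z)$ lie in a common interval of length $\E_0[eQ^2]$.
Altogether,
\[ \E_\sigma|P_\sigma(Z)-P_0(Z)|\le2M^3(20Wp)^\ell+M(Wp)^\ell
\le3M^3(20Wp)^\ell.\qedhere \]
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Claim~\ref{claim:jump}]
By decodability, the masses of all names sum to at most $\Lambda$. So there are
at most $\Lambda/\kappa$ heavy names. For a random affine map $H$, the events
$H(\sigma)=0$ have probability $1/R$ and are pairwise independent.

An offspring contains two heavy names with probability at most
$\Lambda^2/(\kappa R)^2$. The total mass of its light names has mean at most
$\Lambda/R\le\eta/2$ and variance at most $\kappa\Lambda/R$. By Chebyshev's
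inequality, this mass exceeds $\eta$ with probability at most
$4\kappa\Lambda/(R\eta^2)$. There are at most $3R/\delta$ offspring. So the
probability that one of them is not clean is at most
\[ \frac{3\Lambda^2}{\kappa^2R\delta}+\frac{12\kappa\Lambda}{\eta^2\delta}
\le2\delta . \]

An offspring contains the name of the target and no other heavy name with
probability at least $1/R-\Lambda/(\kappa R^2)\ge1/(2R)$. Such an offspring is
therefore present except with probability $e^{-1/\delta}\le\delta$. It errs only
at points accepted by one of its light names. If it is clean, its loss is at
most $\eta$.
\end{proof}

\subsection{Proofs from Sections~\ref{sec:sum} and~\ref{sec:share}}

\begin{proof}[Proof of Claim~\ref{claim:sum}]
We use two results of~\cite{LLL82}. Given a rational basis of a full-rank
lattice $\mathcal L\subseteq\reals^b$, one can find in polynomial time a
non-zero vector of $\mathcal L$ of length at most
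$2^{(b-1)/4}(\det\mathcal L)^{1/b}$. Also, one can find the integer roots of a
non-zero integer polynomial in polynomial time.

Given $x\in X$, consider the lattice of all vectors
\[ \big(a_0,\dots,a_{d-1},\ B^2(a(B)x_1-z_1),\dots,B^2(a(B)x_n-z_n)\big), \]
where $a(Y)=\sum_{j<d}a_jY^j$ and the $a_j$ and $z_i$ are integers. It has
dimension $8n$ and determinant $B^{2n}$. So we can find a non-zero vector of
length at most $2^{2n}B^{1/4}\le B^{1/2}$. Its polynomial $a$ is non-zero, since
otherwise the length would be at least $B^2$. We have $|a_j|\le B^{1/2}$, and
hence $|a(B)|\le B^d$. Moreover, each $a(B)x_i$ is within $B^{-3/2}$ of an
integer.

Suppose that $f_\sigma(x)=1$. Then $a(B)\theta_S$ differs from
$\sum_{i\in S}a(B)x_i$ by an integer, so it is within $kB^{-3/2}$ of an integer.
Since $|\theta_S-1/(B-\sigma)|\le B^{-d-2}$, the distance from $a(B)/(B-\sigma)$
to the nearest integer is at most
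\[ kB^{-3/2}+B^{-2}<\frac1B\le\frac1{B-\sigma}. \]
Therefore $B-\sigma$ divides $a(B)$. It also divides $a(B)-a(\sigma)$, and so it
divides $a(\sigma)$. But
\[ |a(\sigma)|\le d\,B^{1/2}\,2^{d\lambda}=d\,B^{3/4}<B/2<B-\sigma . \]
Hence $a(\sigma)=0$.

The decoder finds the fewer than $7n$ integer roots of $a$, and keeps those that
are names of functions accepting $x$. Since $k\le n$, all numbers have
$\poly(n)$ bits, for a polynomial that does not depend on $k$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:share}]
In characteristic two, one can construct irreducible polynomials~\cite{Sho90}
and find roots~\cite{Ber70} in deterministic polynomial time.

The input $x$ holds $J2^v<2^w$ points of $\F_q^w$. A multilinear polynomial in
$w$ variables has $2^w\le n^2$ coefficients. By linear algebra we find a
non-zero multilinear polynomial $\Phi$ over $\F_q$ that vanishes at all of these
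points.

Suppose that $f_\sigma(x)=1$, and let $P_0,\dots,P_{w-1}$ be the corresponding
sharing. The polynomial $\Phi(P_0(Y),\dots,P_{w-1}(Y))$ has degree at most
$w(2c-1)<J$ and vanishes at $\alpha_1,\dots,\alpha_J$. So it is identically
zero. Reducing modulo $E$ gives
\[ \Phi(\sigma,\sigma^2,\sigma^4,\dots,\sigma^{2^{w-1}})=0\quad\text{in }\F . \]
Under the substitution of $Z,Z^2,\dots,Z^{2^{w-1}}$ for the variables, distinct
multilinear monomials become distinct powers of $Z$. So $\sigma$ is a root of a
known non-zero polynomial of degree less than $2^w\le n^2$. The decoder finds
its roots in $\F$, and checks by interpolation which of them are names of
functions accepting $x$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:positive}}

\begin{proof}[Proof of Claim~\ref{claim:terms}]
Let $S$ be the set of relevant variables of $f$. Let $\mathcal G$ be the random
set of circuits that the learner queries or outputs when all answers are $0$.
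Given $D$, let $D'$ have the same marginal on $S$, with the other variables
uniform and independent of those in $S$.

Run the learner on $(f,D')$ with an oracle that answers $0$ whenever this is
allowed. If some answer is non-zero, then the first query that receives such an
answer belongs to $\mathcal G$. Otherwise the output belongs to $\mathcal G$. So
with probability at least $2/3$, some $\phi\in\mathcal G$ satisfies
\[ \frac1M\le|\E_{D'}[f\phi]|
=\Big|\sum_{A\subseteq S}\hat\phi(A)\,\E_D[f\chi_A]\Big| . \]
Some summand then has absolute value at least $\gamma$. Both of its factors are
at most $1$ in absolute value, so both are at least $\gamma$.

There are at most $2^k$ subsets of $S$. Hence there is a fixed $A\subseteq S$
with $|\E_D[f\chi_A]|\ge\gamma$ such that, with probability at least $2^{-k-1}$,
some $\phi\in\mathcal G$ has $|\hat\phi(A)|\ge\gamma$. Each of $\pm\chi_A$ is
then drawn with probability at least
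\[ 2^{-k-1}\cdot\frac1M\cdot\frac12\cdot\frac{\gamma^2}4\cdot\frac12
=\frac{\gamma^3}{32}. \]
This proves the first assertion, with a term whose variables lie in $S$.

Let $\mathcal F$ be the family of sets $A\subseteq S$ for which $\pm\chi_A$ are
frequent. By the minimax theorem, some convex combination $\bar P$ of these
terms has $f\bar P\ge\gamma$ at every point. So the system
\[ f(x)\sum_{A\in\mathcal F}c_A\chi_A(x)\ge1\qquad(x\in\{-1,1\}^S) \]
has a solution with $\sum_A|c_A|\le1/\gamma=M2^k$.

We also apply the classical bound on the weights of a threshold
function~\cite{MTT61}. The columns of the system are linearly independent, so
its solution set has a vertex. At a vertex, the $c_A$ solve a non-singular
system of $b=|\mathcal F|\le2^k$ equations with entries $\pm1$. Cramer's rule
gives $|c_A|\le b!$, and so $\sum_A|c_A|\le(2^k+1)!$.

Thus some solution has $\sum_A|c_A|\le W$. Let $\pi$ give probability $|c_A|/W$
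to the term $\mathrm{sign}(c_A)\chi_A$, and split any remaining probability
equally between one frequent term and its negation.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:swap}]
This is a local version of Maurey's sampling argument (see~\cite{Bar93}). Take
$\pi$ and $P$ from Claim~\ref{claim:terms}. Let $r'$ be obtained from $r$ by
replacing a uniformly random term with a draw from $\pi$. At every point,
$\E[r'-r]=(P-r)/J$ and $|r'-r|\le2W/J$.

The function $\psi(z)=\max\{0,1-z\}^2$ is convex and satisfies
$\psi(z+b)\le\psi(z)+\psi'(z)b+b^2$. By convexity and $fP\ge1$,
\[ \psi'(fr)\,f\,(P-r)\le\psi(fP)-\psi(fr)=-\psi(fr). \]
Taking expectations over $x$ and $r'$, and using $\loss(r)\ge\epsilon$ and
$J\ge8W^2/\epsilon$, we get
\[ \E[\loss(r')]\le\loss(r)-\frac{\loss(r)}J+\frac{4W^2}{J^2}
\le\loss(r)-\frac\epsilon{2J}. \]
So some position and some frequent term achieve this decrease. The mutator picks
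this pair with probability at least $\gamma^3/(32J)$.
\end{proof}

\end{document}
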